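\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[authoryear,round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathrm{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\BF}{\mathit{BF}}
\newcommand{\dep}{\mathrm{D_{EP}}}
\newcommand{\pb}{\bar p}

\title{On the best prior tails for Bayes factor functions\\ in replicated experiments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Bayes factor function (BFF) reports the Bayes factor as the scale of the alternative prior varies, and BFFs from replicated studies are combined by multiplication. We determine which prior shapes make the best worst-case use of replications, for equally sized studies summarized by two-sided $z$ or $\chi^2$ statistics. Suppose that an analyst who knows the distribution of effects needs $N$ studies to reach a given expected posterior probability, and let $N\to\infty$. Every scale family of priors needs at least $N^{(1+\sqrt2)/2-o(1)}$ studies for some effect distributions. A family attains this exponent against all effect distributions if and only if its tail probability beyond $w$ is $w^{-4+o(1)}$. Among inverse-moment priors, this singles out the shape $\nu=4$. We also compute the exponent for every positive tail index. It is $2$ for normal, normal-moment and gamma priors and for $\nu\ge8$. Cauchy priors and the choice $\nu=1$ need at least $\exp(c\sqrt N)$ studies to detect a small effect of common magnitude. No hyperprior on $\nu$ improves on the exponent of $\nu=4$, but a BFF indexed by the proportion of nonnull studies can have exponent $1$.
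\end{abstract}

\section{Introduction}

A Bayes factor measures evidence against a particular alternative, so its user has to choose a prior distribution for the effect. \citet{Jeffreys} selected the Cauchy density, partly because its heavy tails let an extreme sample produce an extreme Bayes factor. Requirements of this kind underlie many current defaults \citep{Liang,Rouder,Bayarri}. \citet{JR} turned attention to the origin, showing that priors which vanish there gather evidence for a true null hypothesis more quickly. Both lines of work leave the scale of the prior open. Bayes factor functions (BFFs) deal with the scale by displaying the Bayes factor based on a test statistic \citep{J05} at every scale \citep{JPS}.

The shape of the prior must still be chosen. \citet{DGSJ} compared several shapes through the expected posterior probability of the true hypothesis, the measure $\dep$ of \citet{WG}. They favored inverse-moment and inverse gamma priors, with shape $\nu=9$ as a default for single experiments. For replicated experiments they multiplied the individual BFFs, proposed a moment estimator of $\nu$, and suggested that $\nu=1$ may be preferable for small effects. Their comparisons of $\dep$ are numerical, cover a short list of priors, and evaluate each prior on data drawn from that prior. They do not say whether a best shape exists.

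We settle this question for equally sized replications of two-sided $z$ and $\chi^2$ tests, under an asymptotic worst-case criterion. Both the prior shape and the true distribution of effects are arbitrary. We count the studies that a BFF needs before the expected posterior probability of the true hypothesis reaches a given level, and compare the count with the number $N$ needed when the effect distribution is known. The best guarantee that any scale family can offer is $N^{1.207\ldots+o(1)}$, and exactly the families with tail index four offer it. The behavior of the prior at the origin plays no part.

The closest earlier results come from signal detection. \citet{Ingster} and \citet{DJ} found the detection boundary for sparse normal mixtures, and \citet{CW} extended it through the Hellinger distance. Our benchmark $N$ is governed by their calculation. It is also known that tests based on the sum of squares and on the largest statistic reach different parts of that boundary \citep{DJ,ACP}. \citet{Chan} gave a mixture score that reaches all of it, and Theorem~\ref{thm:prev} adapts his score. On the Bayesian side, \citet{BGM} studied the consistency of Bayes factors for a growing number of means. \citet{MP} described the small-scale limits of heavy-tailed priors, and \citet{BMX} derived the null behavior of the likelihood ratio for mixtures with a fixed heavy-tailed component. \citet{Orabona} compares priors by worst-case efficiency in a different problem, sequential betting with bounded payoffs. To our knowledge, the lower bound over all prior shapes, the characterization of the optimal tails, the formula for the exponent and the exponential lower bound are new.

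The article is arranged as follows.
\begin{itemize}
\item Section 2 constructs aggregated BFFs and defines the criterion.
\item Section 3 compares all scale families of priors and identifies the optimal ones.
\item Section 4 treats the choice of $\nu$ and a different way of indexing BFFs.
\item Section 5 gives examples, and Section 6 discusses the scope of the results.
\end{itemize}

\section{Construction of BFFs for replicated experiments}

Fix an integer $k\ge1$. Each of $M$ independent studies of the same size reports a statistic $X_i^2\sim\chi^2_k(\lambda_i^2)$, where $X_i,\lambda_i\ge0$. The case $k=1$ is the two-sided $z$ test with a symmetric prior: $X_i=|z_i|$, and $\lambda_i=\sqrt n\,|\omega_i|$ for a standardized effect $\omega_i$. For a distribution $F$ on $[0,\infty)$, consider
\[
H_0:\ \lambda_1=\dots=\lambda_M=0,\qquad\qquad H_1:\ \lambda_1,\dots,\lambda_M\ \text{i.i.d.}\ F .
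\]
Let $U$ be one coordinate of a uniform point on the unit sphere of $\mathbb R^k$, so that $U=\pm1$ when $k=1$. The likelihood ratio for one study, its Bayes factor and the aggregated Bayes factor are
\[
\ell_\lambda(x)=\E\, e^{\lambda xU-\lambda^2/2},\qquad
B_F(x)=\int\ell_\lambda(x)\,F(d\lambda),\qquad
\BF(F)=\prod_{i=1}^M B_F(X_i).
\]
The BFF of a family $\cF$ of priors is the map $F\mapsto\BF(F)$ on $\cF$.

A \emph{shape} is any distribution $\pi$ on $[0,\infty)$ other than the point mass $\delta_0$. Its \emph{scale family} consists of the laws $F_s$ of $sW$, where $W\sim\pi$ and $s>0$. Indexing by prior mode, median or interquartile range only reparameterizes $s$. We say that $\pi$ has \emph{tail index} $\nu\in(0,\infty]$ if
\[
\lim_{w\to\infty}\frac{-\log\pi[w,\infty)}{\log w}=\nu .
\]
The inverse-moment prior has density proportional to $w^{-\nu-1}e^{-\tau/w^2}$ and tail index $\nu$. It is equivalent to an inverse gamma prior with shape $\nu/2$ on the noncentrality parameter $\lambda^2$.

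Now suppose that the $\lambda_i$ are actually drawn independently from some $G\ne\delta_0$, which need not belong to $\cF$. Fix $\gamma\in(1/2,1)$. We call a Bayes factor $\BF$ \emph{adequate for $G$} if
\begin{equation}\label{eq:adequate}
\E_G\,\frac{\BF}{1+\BF}\ge\gamma\qquad\text{and}\qquad \E_0\,\frac1{1+\BF}\ge\gamma .
\end{equation}
These are the expected posterior probabilities of the correct conclusion at even prior odds. For $\BF(G)$ the two expectations coincide, and their common value is $\dep$ \citep{WG}. Let $N(G)$ be the least $M$ for which $\BF(G)$ is adequate for $G$.

Let $N_\cF(G)$ be the least $M$, possibly infinite, for which $\int\BF(F)\,\rho(dF)$ is adequate for $G$ for some hyperprior $\rho$ on $\cF$. Point masses are allowed, and $\rho$ may depend on $G$ and $M$. Lower bounds on $N_\cF(G)$ therefore apply even to an analyst who is told the best point of the BFF. The \emph{replication exponent} of $\cF$ is
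\[
\kappa(\cF)=\limsup_{N(G)\to\infty}\frac{\log N_\cF(G)}{\log N(G)},
\]
where $G$ ranges over all distributions other than $\delta_0$. It is always at least $1$. For the scale family of $\pi$ we write $N_\pi(G)$ and $\kappa(\pi)$.

Our upper bounds on $\kappa$ use no knowledge of $G$. They are all attained by the single hyperprior $\rho^*$ that gives mass proportional to $j^{-3}$ to the index value $\exp(-j^{1/3})$, $j=1,2,\dots$.

\section{Comparison of all scale families of priors}

The main result places no condition on the prior. In particular, the prior need not have a density or a tail index.

\begin{theorem}[Optimal tails]\label{thm:main}
For every shape $\pi$,
\[
\kappa(\pi)\ \ge\ \kappa^*:=\frac{1+\sqrt2}{2}.
\]
Equality holds if and only if $\pi$ has tail index $4$.
\end{theorem}

When a tail index exists, it determines the exponent. Define
\begin{equation}\label{eq:h}
h(r)=\begin{cases}2-2r,&0\le r\le1/3,\\ (1+r)^2/(4r),&1/3\le r\le1,\\ 1,&r\ge1.\end{cases}
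\end{equation}

\begin{theorem}[Exponent for each tail index]\label{thm:formula}
If $\pi$ has tail index $\nu$, then $\kappa(\pi)=\kappa_\nu$, where
\[
\kappa_\nu=\begin{cases}
\infty,&0<\nu\le2,\\[2pt]
\dfrac{\nu\,(1+\sqrt{\nu/2}\,)}{4(\nu-2)},&2<\nu\le4,\\[10pt]
2\big/h\big((\sqrt{\nu/2}-1)^2\big),&4\le\nu\le8,\\[2pt]
2,&8\le\nu\le\infty .
\end{cases}
\]
For each $a>\kappa_\nu$, the Bayes factor with hyperprior $\rho^*$ is adequate for $G$ whenever $N(G)$ is sufficiently large and $M\ge N(G)^a$.
\end{theorem}

An informal argument explains the value four. At a small scale $s$, a prior with $\nu>2$ changes the null distribution in two ways. Its bulk increases the variance by an amount of order $s^2$, which costs about $s^4$ per study in log Bayes factor under $H_0$. Its tail predicts visible outliers with probability about $s^\nu$, which costs about $s^\nu$. The bulk responds to many weak effects, like a sum of squares. The tail responds to a few strong effects, like a maximum. Unless $\nu=4$, one cost overwhelms the evidence that the other part could supply. This argument does not prove Theorem~\ref{thm:main}, because an irregular prior can produce other kinds of tests at selected scales. The proof shows that any such gain is outweighed by a loss at neighboring scales.

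The lower bounds do not depend on averaging the BFF over a hyperprior.

\begin{theorem}[The whole curve]\label{thm:curve}
Let $\cF$ be the scale family of $\pi$. Suppose that $0<a<\kappa^*$, or that $\pi$ has tail index $\nu$ and $0<a<\kappa_\nu$. There is a sequence of distributions $G$ with $N(G)\to\infty$ for which the following holds. For any $M\le N(G)^a$, data generated under $G$ can be coupled with data generated under $H_0$ so that their respective BFFs, $\BF$ and $\BF^0$, satisfy
\begin{equation}\label{eq:blind}
\sup_{F\in\cF}\left|\frac{1+\BF(F)}{1+\BF^0(F)}-1\right|\to0\quad\text{in probability.}
\end{equation}
\end{theorem}

Thus the curve of posterior probabilities, including its maximum, is asymptotically the one that null data would give. For $a>1$ this happens even when the studies are numerous enough for $\BF(G)$ to be decisive. All proofs appear in the supplementary material.

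\section{Consequences for inverse-moment and inverse gamma priors}

\subsection{Choosing the shape parameter}

By Theorem~\ref{thm:main}, the unique optimal inverse-moment shape is $\nu=4$, and the unique optimal inverse gamma shape is $2$. Heavy tails are costly even in the simplest case, in which all studies have small effects of the same magnitude. For $0<\nu<2$, let $a_\nu$ be the unique positive solution of
\[
\int_0^{a}(\cosh u-1)\,u^{-\nu-1}\,du=\frac{a^{-\nu}}{\nu}.
\]

\begin{theorem}[Heavy tails]\label{thm:exp}
Let $0<\nu<2$, and let $\pi$ have a density $f$ for which $w^{\nu+1}f(w)$ is nondecreasing. As $\mu\to0$,
\[
N(\delta_\mu)\asymp\mu^{-4},\qquad\text{but}\qquad
N_\pi(\delta_\mu)\ge\exp\left\{\frac{a_\nu^2-o(1)}{2\mu^2}\right\}.
\]
For the inverse-moment shape with $\nu=4$, in contrast, $N_\pi(\delta_\mu)\asymp\mu^{-4}$.
\end{theorem}

The hypothesis holds with $\nu=1$ for the Cauchy prior and for the inverse-moment prior of shape one, and $a_1^2/2\approx0.948$. In this limit, therefore, $\nu=1$ is a poor choice for detecting small effects by replication. At small scales its Hellinger distance from the null is comparatively large, so it supports a true null hypothesis quickly. That support comes from the absence of predicted outliers, and outliers are also absent when every study has a small effect.

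One might hope to do better by learning $\nu$ from the replications.

\begin{theorem}[Unknown shape]\label{thm:shape}
Let $\mathcal I$ be the family of all inverse-moment priors, with $\tau>0$ and $\nu>0$ both free. Then $\kappa(\mathcal I)=\kappa^*$. The conclusion of Theorem~\ref{thm:curve} holds for $\cF=\mathcal I$ and $0<a<\kappa^*$.
\end{theorem}

No joint hyperprior on $(\tau,\nu)$ therefore improves on the exponent obtained by fixing $\nu=4$.

\subsection{Indexing by the proportion of nonnull studies}

The gap between $\kappa^*$ and $1$ is the price of indexing by scale. Let $F^*$ have density proportional to $\lambda^{k+1}e^{-\lambda^2/2}$. This is a normal-moment prior with unit scale, and
\begin{equation}\label{eq:Bstar}
B_{F^*}(x)=2^{-k/2-1}\Big(1+\frac{x^2}{2k}\Big)e^{x^2/4}.
\end{equation}
The use of a mixture score that grows like $e^{x^2/4}$ is due to \citet{Chan}. The next result is a version of his idea with a nonlocal component, valid for all effect distributions.

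\begin{theorem}[Indexing by proportion]\label{thm:prev}
The family $\{(1-q)\delta_0+qF^*:0<q\le1\}$ has replication exponent $1$, attained by the hyperprior $\rho^*$ on $q$.
\end{theorem}

\section{Examples}

Table~\ref{tab:priors} applies Theorem~\ref{thm:formula} to familiar priors. Local and nonlocal priors with the same tail index have the same exponent, and $\nu=9$ has the exponent of a normal prior. The row $\nu=5$ is relevant to the moment estimator of \citet{DGSJ}, which is $4+2\bar x^2/S^2$ computed from the mean and variance of the $z_i^2/n$. Under $H_0$ this estimator converges to $5$.

\begin{table}[ht]
\centering
\caption{Replication exponents of scale families.}\label{tab:priors}
\smallskip
\begin{tabular}{lcc}\hline
Prior & Tail index & $\kappa$\\ \hline
Cauchy; inverse-moment, $\nu=1$ & 1 & $\infty$\\
Student $t_3$; inverse-moment, $\nu=3$ & 3 & 1.669\\
Student $t_4$; inverse-moment, $\nu=4$ & 4 & 1.207\\
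Inverse-moment, $\nu=5$ & 5 & 1.510\\
Inverse-moment, $\nu=6$ & 6 & 1.817\\
Inverse-moment, $\nu=9$ & 9 & 2\\
Normal; normal-moment; gamma on $\lambda^2$ & $\infty$ & 2\\ \hline
\end{tabular}
\end{table}

The proofs also give a worst case for $\nu=4$. Let a proportion $q\to0$ of the studies have $\lambda=(\sqrt2-1)\sqrt{2\log(1/q)}$, and let the rest be null. Knowing this distribution, one needs $q^{-4(\sqrt2-1)+o(1)}$ studies. The BFF needs $q^{-2+o(1)}$, and the ratio of the two exponents is $\kappa^*$.

\section{Discussion}

In a single large experiment, the rate at which evidence accumulates for a true null hypothesis depends on the prior near the origin. When evidence is pooled from many individually inconclusive experiments, our results show that the tails decide which priors are optimal. Under the criterion of Section 2, the inverse-moment prior with $\nu=4$ has the best exponent of any scale family. It also remains nonlocal, so nothing has to be given up at the origin.

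The criterion is asymptotic and ignores factors $N^{o(1)}$. It does not rank priors for a given small number of studies, or for one known effect distribution. It concerns the hypothesis that all effects are zero, and both the BFF and the benchmark use only the statistics $X_i$. An analysis that assumes a common sign for the effects has additional information. We have not treated one-sided tests, unequal sample sizes, or $t$ and $F$ statistics. With fixed denominator degrees of freedom the null distribution itself has polynomial tails, and the optimal index may then be different.

\section{Supplementary material}

We first collect some preliminary results. We then prove the upper bounds, the lower bounds, and Theorem~\ref{thm:exp}, in that order.

Write $P_\lambda$ for the law of $X=\|Z+\lambda\mathbf e\|$, where $Z\sim N_k(0,I)$ and $\mathbf e$ is a unit vector, and put $P_F=\int P_\lambda\,F(d\lambda)$. Define
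\begin{gather*}
\bar F(u)=F[u,\infty),\qquad v(F)=\int\min(\lambda^2,1)\,F(d\lambda),\qquad D_F(y)=P_F(X>y)-P_0(X>y),\\
H(F)=1-\E_0\sqrt{B_F}=\tfrac12\E_0\big(\sqrt{B_F}-1\big)^2 .
\end{gather*}
For a scale family, abbreviate $v(s)=v(F_s)$, $H(s)=H(F_s)$ and $T(s)=\bar F_s(1)=\pi[1/s,\infty)$. Note that
\begin{equation}\label{eq:v}
v(s)=s^2\int_0^{1/s}2w\,\pi[w,\infty)\,dw .
\end{equation}
Positive constants $c$ and $C$ may depend on $k$, $\gamma$, the family of priors and any fixed exponents.

\subsection*{Preliminary results}

\begin{lemma}\label{lem:basic}
The following hold for all distributions $F$ and all $\lambda,x,y\ge0$.
\begin{enumerate}
\item[(a)] $\ell_\lambda$ is nondecreasing, $\ell_\lambda(x)\le e^{\lambda x-\lambda^2/2}$, and $1-v(F)\le B_F(x)\le e^{x^2/2}$. Also
\[
c(1+x)^{-1}e^{-(x-\lambda)_+^2/2}\le P_\lambda(X>x)\le C(1+x)^ke^{-(x-\lambda)_+^2/2}.
\]
\item[(b)] $D_F\ge0$. Moreover $D_F(y)\ge c\,v(F)$ for $y\in[1,2]$, and $D_F(y)\ge c\bar F(\mu)P_\mu(X>y)$ for $y,\mu\ge1$.
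\item[(c)] $H(F)\ge D_F(y)^2/\{8P_F(X>y)\}$, and
$\bar F(y)/2\le P_F(X>y)\le2P_0(X>y)+4H(F)$.
\item[(d)] $c\,v(F)^2\le H(F)\le C\{v(F)^2+\bar F(1)\}$. In a scale family, $H(s)$ is nondecreasing.
\item[(e)] $N(G)\to\infty$ if and only if $H(G)\to0$, and then $N(G)\asymp1/H(G)$. For every family, $N_\cF(G)\ge c/H(G)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) follows from $\ell_\lambda(x)=e^{-\lambda^2/2}\E\cosh(\lambda xU)$ and $\lambda+\langle Z,\mathbf e\rangle\le X\le\lambda+\|Z\|$.

For (b), the Poisson mixture representation of the noncentral $\chi^2$ law shows that $P_\lambda$ is stochastically increasing in $\lambda$, and that
\[
P_\lambda(X>y)-P_0(X>y)\ge(1-e^{-\lambda^2/2})\{P(\chi^2_{k+2}>y^2)-P(\chi^2_k>y^2)\}.
\]
This gives the first bound. The second holds because, for $\lambda,y\ge1$,
\[
P_\lambda(X>y)/P_0(X>y)\ge\E_0(\ell_1\mid X>y)\ge\E_0(\ell_1\mid X>1)>1 .
\]

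Part (c) follows from $2H(F)\ge\{P_F(X>y)^{1/2}-P_0(X>y)^{1/2}\}^2$ and from $P_\lambda(X>y)\ge1/2$ for $\lambda\ge y$.

The lower bound in (d) follows from (b) and (c). For the upper bound, let $\psi(y)=\min(y^2,|y|)$ and fix an integer $J\ge1$. Split $[0,\infty)$ into $I_j=[j,j+1)$ for $0\le j<J$ and $I_J=[J,\infty)$, and put $Y_j=\int_{I_j}(\ell_\lambda-1)\,dF$. Since $(\sqrt B-1)^2\le\psi(B-1)$,
\begin{equation}\label{eq:bins}
2H(F)\le(J+1)^2\sum_{j=0}^J\E_0\psi(Y_j).
\end{equation}
Now $\ell_\lambda(\|Z\|)$ is the average of $e^{\lambda\langle\theta,Z\rangle-\lambda^2/2}$ over unit vectors $\theta$. Hence $\E_0\ell_\lambda\ell_{\lambda'}=\E\cosh(\lambda\lambda'U)$, and $\E_0\ell_\lambda^\alpha\le e^{\alpha(\alpha-1)\lambda^2/2}$ for $\alpha\ge1$. For $\alpha\in[1,2]$ we have $\psi(y)\le|y|^\alpha$, so Jensen's inequality gives
\begin{equation}\label{eq:binbounds}
\E_0\psi(Y_0)\le v(F)^2,\quad
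\E_0\psi(Y_j)\le2\bar F(j)^\alpha e^{\alpha(\alpha-1)(j+1)^2/2}\ \ (0<j<J),\quad
\E_0\psi(Y_J)\le2\bar F(J).
\end{equation}
Taking $J=1$ proves the upper bound. For monotonicity, let $s<s'$ and $g=\sqrt{B_{F_s}}$. Because $1/g$ is nonincreasing,
\[
2\E_0\sqrt{B_{F_{s'}}}\le\E_0g+\E_{F_{s'}}(1/g)\le\E_0g+\E_{F_s}(1/g)=2\E_0g .
\]

For (e), let $f_0$ and $f_1$ be the joint densities under $H_0$ and $G$. Then $1-\dep=\int f_0f_1/(f_0+f_1)$. By the Cauchy--Schwarz and arithmetic--geometric mean inequalities, this lies between $\frac12\{1-H(G)\}^{2M}$ and $\frac12\{1-H(G)\}^M$. Finally, \eqref{eq:adequate} forces the total variation distance between $f_0$ and $f_1$ to be at least $2\gamma-1$, and that distance is at most $\sqrt{2MH(G)}$.
\end{proof}

For $\beta,r\ge0$ define
\[
h(\beta,r)=\max_{1\le\alpha\le2}\alpha\{\beta-(\alpha-1)r\}.
\]
This function is homogeneous of degree one, nonincreasing in $r$, and at least $\beta$. Also $h(1,r)$ equals $h(r)$ of \eqref{eq:h}. The maximizer is $\alpha=2$ if $r\le\beta/3$, $\alpha=(\beta+r)/(2r)$ if $\beta/3<r<\beta$, and $\alpha=1$ otherwise. Checking the three cases gives
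\begin{equation}\label{eq:hdual}
h(\beta,r)=\max\{d,\,2d-\xi^2\},\qquad\text{where }\xi=\alpha\sqrt r,\quad d=\beta+(\xi-\sqrt r)^2 .
\end{equation}
The next lemma is the form we need of the calculations of \citet{Ingster}, \citet{DJ} and \citet{CW}.

\begin{lemma}\label{lem:oracle}
(a) Fix $r\ge0$ and let
\begin{equation}\label{eq:GL}
G_L=(1-e^{-L})\delta_0+e^{-L}\delta_\mu,\qquad\mu=\max\{1,\sqrt{2rL}\}.
\end{equation}
As $L\to\infty$, $N(G_L)\to\infty$ and $N(G_L)\le e^{h(r)L+o(L)}$.

(b) Every sequence of distributions $G$ with $H(G)=e^{-L}\to0$ has a subsequence along which one of the following holds.
\begin{itemize}
\item[(b1)] $v(G)\ge e^{-L/2-o(L)}$.
\item[(b2)] There are constants $\beta,r\ge0$ with $h(\beta,r)\le1$, and numbers $\mu\ge1$ with $\mu^2=2rL+o(L)$, such that $v(G)\ge\bar G(\mu)\ge e^{-\beta L-o(L)}$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Lemma~\ref{lem:basic}(d) gives $H(G_L)\to0$. Use \eqref{eq:hdual} with $\beta=1$, and put $y=\alpha\mu$. Then $D_{G_L}(y)\ge e^{-dL-o(L)}$ and $P_0(X>y)\le e^{-\xi^2L+o(L)}$. Lemma~\ref{lem:basic}(c) yields $H(G_L)\ge e^{-h(r)L-o(L)}$, and Lemma~\ref{lem:basic}(e) completes the proof.

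(b) Apply \eqref{eq:bins} to $G$ with $J=\lceil\sqrt{2L}\rceil$. Some $j$ has $\E_0\psi(Y_j)\ge e^{-L-o(L)}$. If $j=0$ infinitely often, \eqref{eq:binbounds} gives (b1). Otherwise take $\mu=j$. By \eqref{eq:binbounds} with $\alpha=1$, $\bar G(j)\ge e^{-L-o(L)}$. We may therefore assume that $-L^{-1}\log\bar G(j)\to\beta\le1$ and $j^2/(2L)\to r\le1$. If $j<J$ infinitely often, \eqref{eq:binbounds} gives $\alpha\{\beta-(\alpha-1)r\}\le1$ for all $\alpha\in[1,2]$. If instead $j=J$ eventually, then $r=1$ and $h(\beta,r)=\beta\le1$.
\end{proof}

\subsection*{Upper bounds}

\begin{lemma}\label{lem:gain}
If $v(F)\le1/2$, then $\E_GB_F^{-1/2}\le1+4H(F)-\Delta$, where, for all $y,\mu\ge1$,
\begin{align}
\Delta&\ge c\,v(G)\min\{1,B_F(2)-B_F(1)\},\label{eq:bulk}\\
\Delta&\ge c\,\bar G(\mu)P_\mu(X>y)\min\{1,B_F(y)-B_F(1)\}.\label{eq:tail}
\end{align}
\end{lemma}

\begin{proof}
We have $B_F\ge1/2$. For $B\ge1/2$,
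\[
B^{-1/2}-1+\frac{B-1}2=(\sqrt B-1)^2\,\frac{\sqrt B+2}{2\sqrt B}\le2(\sqrt B-1)^2 .
\]
Hence $\E_0B_F^{-1/2}\le1+4H(F)$. Put
\[
\Delta=\E_0B_F^{-1/2}-\E_GB_F^{-1/2}=\int_0^\infty D_G(x)\,d\{-B_F(x)^{-1/2}\}.
\]
Restrict the integral to $[1,2]$ or to $[1,y]$, and use Lemma~\ref{lem:basic}(b) and $B_F(1)\le e^{1/2}$.
\end{proof}

Write $\rho^*_j$ for the mass of $\rho^*$ at its $j$th grid point and $F^{(j)}$ for the corresponding prior. For $\BF=\sum_j\rho^*_j\BF(F^{(j)})$ and any $j$,
\[
\E_0\frac{\BF}{1+\BF}\le\sum_i\sqrt{\rho^*_i}\,\{1-H(F^{(i)})\}^M,\qquad
\E_G\frac1{1+\BF}\le\frac{\big(\E_GB_{F^{(j)}}^{-1/2}\big)^M}{\sqrt{\rho^*_j}} .
\]
The first bound does not involve $G$ and tends to zero as $M\to\infty$.

Fix $p>1$. We want to show that this Bayes factor is adequate for all $M\ge H(G)^{-p}$ once $H(G)$ is small. It suffices to consider a sequence of type (b1) or (b2) and to find grid priors $F=F^{(j)}$ with
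\begin{equation}\label{eq:goal}
j=O(L^3),\qquad H(F)\le e^{-pL+o(L)},\qquad\Delta\ge e^{-p'L-o(L)}\quad\text{for some }p'<p .
\end{equation}
Indeed, $v(F)\to0$ by Lemma~\ref{lem:basic}(d), and Lemma~\ref{lem:gain} then makes the second bound tend to zero uniformly over $M\ge e^{pL}$. Grid points with $\log(1/s)\asymp L$ have $j=O(L^3)$, and their logarithms are spaced by $O(L^{-2})$.

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:formula}]
Let $\nu>2$ and $p>\kappa_\nu$. Put $m=\min(\nu,4)$ and $b=m/(m-2)$. For finite $\nu$, the formula in the theorem can be written as
\begin{equation}\label{eq:kappa}
\kappa_\nu=b/h(r_\nu),\qquad\sqrt{r_\nu}=\sqrt{\nu b/m}-\sqrt{b-1}.
\end{equation}
Since $\pi$ has a finite second moment, Lemma~\ref{lem:basic}(d) gives $H(s)\le s^{m-o(1)}$ as $s\to0$.

First suppose that $v(G)\ge e^{-\beta L-o(L)}$ with $\beta<p/b$. This covers (b1), because $\kappa_\nu\ge b/2$. It covers all cases when $\nu\ge8$, because then $p/b>1$. Take a grid point $s\asymp e^{-pL/m}$. The inequality $\ell_\lambda(2)-\ell_\lambda(1)\ge3\lambda^2e^{-\lambda^2/2}/(2k)$ gives $B_{F_s}(2)-B_{F_s}(1)\ge cs^2$. By \eqref{eq:bulk}, condition \eqref{eq:goal} holds with $p'=\beta+2p/m<p$.

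There remains (b2) with $\nu<8$ and $p/b\le\beta\le1$. Put $t=\nu p/m\ge p$. We claim that
\begin{equation}\label{eq:claim}
\beta+(\sqrt t-\sqrt r)_+^2<p .
\end{equation}
Let $w_0=\sqrt{p-\beta}$ and $w_1=\sqrt{p-p/b}$, so that $0<w_0\le w_1<\sqrt t$. For $w\in[w_0,w_1]$ put $\beta_w=p-w^2$, $r_w=(\sqrt t-w)^2$ and $\phi(w)=h(\beta_w,r_w)$. If $\alpha$ is the maximizer at $w$, then
\[
\phi'(w)=2\alpha(\alpha\sqrt{r_w}-\sqrt t).
\]
This is nonpositive if $\alpha=1$. If $\alpha>1$, then $\alpha\sqrt{r_w}\le(\beta_w+r_w)/(2\sqrt{r_w})\le\sqrt t$, because $\beta_w+r_w-2\sqrt{r_wt}=p-t\le0$. Thus $\phi$ is nonincreasing. If \eqref{eq:claim} failed, we would have $r\le r_{w_0}$, and so
\[
1\ge h(\beta,r)\ge\phi(w_0)\ge\phi(w_1)=(p/b)\,h(r_\nu)=p/\kappa_\nu>1 .
\]
This contradiction proves the claim.

Choose $t'>t$ for which \eqref{eq:claim} still holds, and put $y=\sqrt{2t'L}$. The interval $[e^{pL/m},e^{2pL/m})$ has $\pi$-mass $e^{-tL+o(L)}$. It is covered by $O(L^2)$ intervals $[u,(1+1/L)u]$ whose left endpoints lie in it, and one of these has mass at least $e^{-tL-o(L)}$. For that $u$, take a grid point $s\in[y/u,(1+1/L)y/u]$. Then $H(s)\le e^{-pL+o(L)}$, and $F_s$ gives mass at least $e^{-tL-o(L)}$ to $[y,(1+3/L)y]$. For $\lambda$ in this interval,
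\[
\ell_\lambda(y)\ge P(U\ge1-1/L)\,e^{\lambda y(1-1/L)-\lambda^2/2}=e^{t'L-o(L)} .
\]
Hence $B_{F_s}(y)\to\infty$. By \eqref{eq:tail}, condition \eqref{eq:goal} holds with $p'=\beta+(\sqrt{t'}-\sqrt r)_+^2$. Since $p>\kappa_\nu$ was arbitrary and $N(G)\asymp1/H(G)$, the result follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:prev}]
For $F=(1-q)\delta_0+qF^*$ we have $B_F-1=q(B_{F^*}-1)$. By \eqref{eq:Bstar}, $\E_0B_{F^*}^\alpha<\infty$ for every $\alpha\in[1,2)$. The bound $\psi(y)\le|y|^\alpha$ therefore gives $H(F)\le q^{2-o(1)}$.

Fix $p>1$ and take a grid point $q\asymp e^{-pL/2}$. In case (b1), \eqref{eq:bulk} gives \eqref{eq:goal} with $p'=(1+p)/2$. In case (b2), use \eqref{eq:tail} with $y=2+\xi\sqrt{2L}$, where $\xi$ and $d$ are as in \eqref{eq:hdual}. This gives \eqref{eq:goal} with
\[
p'=d+\tfrac12(p-\xi^2)_+=\max\{d,\tfrac12(p+2d-\xi^2)\}\le\tfrac12(1+p).
\]
The exponent is thus at most $1$. It is at least $1$ by Lemma~\ref{lem:basic}(e).
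\end{proof}

\subsection*{Lower bounds}

We use the alternatives $G_L$ of \eqref{eq:GL}. For a family $\cF$ and $p\ge0$, let $\cF_p=\{F\in\cF:H(F)\le e^{-pL}\}$, and define
\begin{gather*}
v_p=\sup_{F\in\cF_p}v(F),\qquad T_p=\sup_{F\in\cF_p}\bar F(1),\\
A_p(x)=\sup_{F\in\cF_p}\ \sup_{u\ge1}\ \bar F(u)e^{ux-u^2/2},\qquad g_p=\E_\mu\min\{1,A_p(X)\}.
\end{gather*}
Empty suprema are zero. The quantities $v_p$ and $g_p$ bound what one nonnull study can contribute through the bulk and the tail of a prior in $\cF_p$.

\begin{lemma}\label{lem:blind}
Fix $r\ge0$ and $\pb>0$. Suppose that, for some $\epsilon>0$ and all large $L$ in a sequence tending to infinity,
\[
\text{\rm(A)}\quad v_p\le e^{(1-p-\epsilon)L}\qquad\text{and}\qquad
\text{\rm(B)}\quad g_p\le e^{(1-p-\epsilon)L}\qquad\text{for all }p\in[0,\pb].
\]
Then, for $G=G_L$ and any $M\le e^{\pb L}$, there is a coupling that satisfies \eqref{eq:blind} along this sequence. Consequently $\kappa(\cF)\ge\pb/h(r)$.
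\end{lemma}

\begin{proof}
Let $I$ be the set of nonnull studies. Couple the data with null data so that $X_i^0=X_i$ for $i\notin I$ and $X_i^0\le X_i$ for $i\in I$. Then $\BF^0\le\BF$ everywhere. Put $\bar x=K\sqrt L$. For a large enough constant $K$, with probability tending to one, $|I|\le M/2$ and $\max_iX_i\le\bar x$.

\emph{Nonnull studies.} Let $F\in\cF_p$ and $J=\max(1,\lceil x\rceil)$. For $\lambda<1$ we have $\ell_\lambda(x)-1\le\lambda^2e^x$. On each interval $I_j$ of \eqref{eq:bins} with $1\le j\le J$ we have $\ell_\lambda(x)\le e^xe^{jx-j^2/2}$. Hence $B_F(x)-1\le e^x\{v_p+(x+1)A_p(x)\}$. Since also $\log B_F(x)\le x^2/2$,
\begin{equation}\label{eq:env}
\log B_F(x)\le e^{2x}\big[v_p+\min\{1,A_p(x)\}\big].
\end{equation}
For integers $0\le j\le\log M$, put
\[
S_j=e^{2\bar x}\sum_{i\in I}\big[v_{j/L}+\min\{1,A_{j/L}(X_i)\}\big].
\]
By (A) and (B), $\E S_j\le2e^{2\bar x-\epsilon L}Me^{-j}$. There are $O(L)$ values of $j$. By Markov's inequality, with probability tending to one,
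\begin{equation}\label{eq:Sj}
S_j\le e^{-\epsilon L/2}Me^{-j}\quad\text{for all }j .
\end{equation}

\emph{Null studies.} We use a standard covering bound \citep[cf.][]{GV}. Write $B_F(x)=\sum_nb_n(x/\bar x)^{2n}$. The coefficients are nonnegative, and $B_F(2\bar x)\le e^{2\bar x^2}$ gives $b_n\le4^{-n}e^{2\bar x^2}$. Keep the first $O(L)$ coefficients and round each to precision $e^{-CL}$. This divides the set of all functions $B_F$ into $e^{O(L^2)}$ cells, each of diameter at most $M^{-2}$ in the supremum norm on $[0,\bar x]$.

For each $j$ with $Me^{-j}\ge L^3$, choose from each cell one prior $F'$ with $H(F')>e^{-j-1}$, if there is one. We have $\E_0(B_{F'}+M^{-2})^{1/2}\le1-H(F')+1/M$. Given $I$ with $|I|\le M/2$, Markov's inequality yields
\[
P\Big[\sum_{i\notin I}\log\{B_{F'}(X_i)+M^{-2}\}>-\frac{Me^{-j}}{10}\Big]
\le\exp\Big(\frac{Me^{-j}}{20}-\frac{Me^{-j-1}}2+1\Big)\le e^{1-L^3/10}.
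\]
By a union bound, with probability tending to one,
\begin{equation}\label{eq:null}
\sum_{i\notin I}\log B_F(X_i)\le-\frac{Me^{-j}}{10}\quad\text{whenever }Me^{-j}\ge L^3\text{ and }H(F)>e^{-j-1}.
\end{equation}

\emph{Combining the bounds.} Given $F\in\cF$, let $j$ be the largest integer in $[0,\log M]$ with $H(F)\le e^{-j}$. If $Me^{-j}\ge L^3$, then $j+1\le\log M$, so $H(F)>e^{-j-1}$. In that case \eqref{eq:env}--\eqref{eq:null} give $\BF^0(F)\le\BF(F)\le e^{-L^3/20}$. If $Me^{-j}<L^3$, then $S_j\le L^3e^{-\epsilon L/2}$. Unless $I$ is empty, $v(F)\le S_j\le1/2$, so $\log B_F\ge-2v(F)$. Hence
\[
0\le\log\BF(F)-\log\BF^0(F)\le3S_j\le3L^3e^{-\epsilon L/2}.
\]
The two cases together prove \eqref{eq:blind}.

The bound \eqref{eq:blind} is preserved when both Bayes factors are averaged over a hyperprior. The expectations of $1/(1+\BF)$ under $G_L$ and $H_0$ therefore differ by $o(1)$, uniformly over hyperpriors and $M\le e^{\pb L}$. Adequacy requires a difference of at least $2\gamma-1$. Thus $N_\cF(G_L)>e^{\pb L}$ for large $L$, and Lemma~\ref{lem:oracle}(a) gives the last assertion.
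\end{proof}

By Lemma~\ref{lem:basic}(d), $v_p\le Ce^{-pL/2}$. Thus \emph{for every family, (A) holds whenever $\pb<2$}. The next lemma is used to check (B).

\begin{lemma}\label{lem:B}
(i) Let $0<\eta<1$, and suppose that $\bar F(1)\le CH(F)^{1-\eta^2}$ on $\cF$. Then (B) holds if
\begin{equation}\label{eq:eta}
\eta^2\pb+2(1-\eta)\sqrt{\pb r}<1 .
\end{equation}
(ii) If $T_p\le Ce^{-tL}$, then $g_p\le\exp\{-(\sqrt t-\sqrt r)_+^2L+o(L)\}$, uniformly over $p$ and bounded $t\ge0$.

\noindent(iii) If $r=0$, then (A) implies (B), with a smaller $\epsilon$.
\end{lemma}

\begin{proof}
Let $0\le w\le y=O(\sqrt L)$ and $V=\max\{1,A_p(y)\}$. For $u\ge w$, the term $\bar F(u)e^{ux-u^2/2}$ in $A_p(x)$ is at most $Ve^{u(x-y)}$. Its minimum with $1$ is then at most $Ve^{w(x-y)}$, whether $x\le y$ or $x>y$. Therefore
\[
\min\{1,A_p(x)\}\le Ve^{w(x-y)}+T_p\max_{0\le u\le w}e^{ux-u^2/2}.
\]
Under $P_\mu$ we have $X\le\mu+\|Z\|$. Moreover $\E e^{w\|Z\|}\le C(1+w)^ke^{w^2/2}$, and
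\[
\E\max_{0\le u\le w}e^{u\|Z\|-u^2/2}\le\E\big[e^{\|Z\|^2/2};\|Z\|\le w\big]+\E e^{w\|Z\|-w^2/2}\le C(1+w)^k .
\]
It follows that
\begin{equation}\label{eq:master}
g_p\le C(1+w)^ke^{w\mu}\big\{Ve^{w^2/2-wy}+T_p\big\}.
\end{equation}

For (i), take $y=\sqrt{2pL}$ and $w=(1-\eta)y$. By Lemma~\ref{lem:basic}(a) and (c), for $F\in\cF_p$ and $u\ge1$,
\[
c(1+y)^{-1}\bar F(u)e^{-(y-u)^2/2}\le P_F(X>y)\le C(1+y)^ke^{-y^2/2}.
\]
Thus $V\le C(1+y)^{k+1}$. Now \eqref{eq:master} gives, uniformly over $p\in[0,\pb]$,
\[
L^{-1}\log g_p\le-p+\eta^2p+2(1-\eta)\sqrt{pr}+o(1),
\]
and (B) follows from \eqref{eq:eta}.

For the other two parts, note that $A_p(y)\le T_pe^{y^2/2}$. In (ii), take $y=\sqrt{2tL}$ and $w=(y-\mu)_+$. Then $V\le C$, and \eqref{eq:master} is at most $C(1+w)^ke^{-w^2/2}$. In (iii), $\mu=1$, and $w=y=\sqrt{2\pb L}$ gives $g_p\le e^{o(L)}(e^{-\pb L}+T_p)$. Finally, $T_p\le v_p$.
\end{proof}

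For $\pb\ge4/3$, define
\[
\eta(\pb)=1-\sqrt{1-1/\pb},\qquad r(\pb)=\big(\sqrt{\pb}-\sqrt{\pb-1}\big)^2\le\tfrac13 .
\]
With $\eta=\eta(\pb)$, condition \eqref{eq:eta} is equivalent to $r<r(\pb)$. If (A) and the hypothesis of Lemma~\ref{lem:B}(i) hold for these values, letting $r\uparrow r(\pb)$ in Lemma~\ref{lem:blind} gives
\begin{equation}\label{eq:Lambda}
\kappa(\cF)\ge\Lambda(\pb):=\frac{\pb}{h(r(\pb))}=\frac{\pb}4\left(1+\sqrt{\frac{\pb}{\pb-1}}\right).
\end{equation}
Writing $u=\sqrt{\pb/(\pb-1)}\in(1,2]$, we have $\Lambda=u^2/\{4(u-1)\}$. Hence $\Lambda$ is continuous and strictly increasing in $\pb$, and $\Lambda(2)=\kappa^*$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The upper bound for tail index $4$ has already been proved. Let $\pi$ be arbitrary, and define
\[
Q=\limsup_{s\to0}\frac{2\log v(s)}{\log H(s)},\qquad
R=\max\Big\{1,\ \limsup_{s\to0}\frac{\log H(s)}{\log T(s)}\Big\},
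\]
where the last ratio is zero if $T(s)=0$. Since $T\le v$ and $cv^2\le H\le Cv$, both numbers lie in $[1,2]$. Because $H(s)$ is positive and nondecreasing, the hypothesis of Lemma~\ref{lem:B}(i) holds whenever $R<1/(1-\eta^2)$. A large $R$ thus makes (B) harder to verify. The first two steps show that it makes (A) easier.

\emph{Step 1: $Q\ge R$.} Assume $R>1$. Take $s\to0$ along a sequence with $H(s)=T(s)^{R+o(1)}$, and put $u=\log\{1/T(s)\}$. We have $\bar F_{us}(u)=T(s)$, while $P_0(X>u)=o(T(s))$. Lemma~\ref{lem:basic}(c) gives $H(us)\ge cT(s)$. On the other hand,
\[
v(us)^2\le u^4v(s)^2\le Cu^4H(s)=T(s)^{R+o(1)} .
\]
In particular $us\to0$, and the two bounds imply $Q\ge R$.

\emph{Step 2: for each $\pb<1+Q$, (A) holds along some sequence.} Choose $p_0\in(0,2)$ with $1+Qp_0/2>\pb$. Take $s_n\to0$ attaining the limit superior in $Q$, and define $L$ by $H(s_n)=e^{-p_0L}$. For $p\le p_0$, use $v_p\le Ce^{-pL/2}$. For $p>p_0$, the class $\cF_p$ contains only scales below $s_n$, so $v_p\le v(s_n)=e^{-Qp_0L/2+o(L)}$. This proves (A).

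\emph{Step 3: $\kappa(\pi)\ge\kappa^*$, with strict inequality unless $Q=1$.} Suppose first that $R\le1.08$, and let $4/3\le\pb<\min(1+Q,\,2.08)$. Then $\eta(\pb)>0.279$, so $1/\{1-\eta(\pb)^2\}>1.08$. By \eqref{eq:Lambda} and continuity,
\[
\kappa(\pi)\ge\Lambda\big(\min(1+Q,\,2.08)\big).
\]
This is at least $\kappa^*$, and it exceeds $\kappa^*$ if $Q>1$.

If $1.08<R\le1.42$, use the appropriate row of the following table, whose last three columns are rounded.
\[
\begin{array}{c|ccc|ccc}
R&\pb&\eta&r&1/(1-\eta^2)&\text{left side of \eqref{eq:eta}}&\pb/h(r)\\ \hline
(1.08,1.20]&2.08&0.41&0.145&1.202&0.998&1.216\\
(1.20,1.31]&2.20&0.49&0.095&1.316&0.995&1.215\\
(1.31,1.42]&2.31&0.55&0.047&1.434&0.995&1.212
\end{array}
\]
In each row $\pb<1+R\le1+Q$, so (A) holds. Lemma~\ref{lem:B}(i) gives (B). If $R>1.42$, take $\pb=2.42$ and $r=0$, and use Lemma~\ref{lem:B}(iii). In all four cases Lemma~\ref{lem:blind} gives $\kappa(\pi)\ge1.21>\kappa^*$.

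\emph{Step 4: equality forces tail index $4$.} Suppose that $\kappa(\pi)=\kappa^*$. Then $Q=R=1$, so $H(s)=v(s)^{2+o(1)}$ and $T(s)\le H(s)^{1-o(1)}$. In particular $T(s)/v(s)\to0$. By \eqref{eq:v}, $\log v$ is locally absolutely continuous, with
\[
\frac{d\log v(s)}{d\log s}=2-\frac{2T(s)}{v(s)}\quad\text{almost everywhere.}
\]
Hence $v(s)=s^{2+o(1)}$, $H(s)=s^{4+o(1)}$ and $T(s)\le s^{4-o(1)}$.

It remains to exclude the possibility that $T(s_n)\le H(s_n)^{1+\theta}$ for some $\theta>0$ and some sequence $s_n\to0$. In that case choose $p_0\in(4/3,2)$ with $t=(1+\theta)p_0>2$, and define $L$ by $H(s_n)=e^{-p_0L}$. We can choose $r$ with
\[
r(2)=(\sqrt2-1)^2<r<\min\{r(p_0),\,(\sqrt t-1)^2\}.
\]
Let $p_0<\pb<2$, so that (A) holds. For $p\le p_0$, (B) follows from Lemma~\ref{lem:B}(i), applied with $p_0$ in place of $\pb$ and with $\eta=\eta(p_0)$. For $p_0<p\le\pb$ we have $T_p\le T(s_n)\le e^{-tL}$. Lemma~\ref{lem:B}(ii) then gives $g_p\le e^{-L}$ for large $L$, so (B) holds there too. Letting $\pb\uparrow2$ yields $\kappa(\pi)\ge2/h(r)>\kappa^*$, a contradiction. Therefore $T(s)=s^{4+o(1)}$.
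\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:formula}]
Suppose that $\nu\le4$. By \eqref{eq:v}, $v(s)=s^{\min(\nu,2)+o(1)}$. Lemma~\ref{lem:basic}(d), together with Lemma~\ref{lem:basic}(c) at $y=\log(1/s)$, gives $H(s)=s^{\nu+o(1)}$. Thus $R=1$, and $v_p\le Ce^{-\theta pL}$ for every $0<\theta<\min(1,2/\nu)$.

If $\nu\le2$, then (A) holds for every $\pb$. Taking $r=0$ and using Lemma~\ref{lem:B}(iii) gives $\kappa(\pi)=\infty$. If $2<\nu\le4$, then (A) holds for every $\pb<\nu/(\nu-2)$. By \eqref{eq:Lambda}, $\kappa(\pi)\ge\Lambda(\nu/(\nu-2))=\kappa_\nu$.

Now let $4<\nu\le\infty$, and fix $4<\nu'<\min(\nu,8)$. Since $H(s)\ge c\min(s,1)^4$, we have $T_p\le Ce^{-\nu'pL/4}$. Let $\sqrt r<\sqrt{\nu'/2}-1$. The function $\sqrt{\nu'p/4}-\sqrt{p-1}$ is decreasing on $[1,2]$, and its value at $p=2$ exceeds $\sqrt r$. Therefore
\[
\big(\sqrt{\nu'p/4}-\sqrt r\big)_+^2>p-1\qquad\text{for all }p\in[0,2].
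\]
By compactness and Lemma~\ref{lem:B}(ii), (B) holds for every $\pb<2$, as does (A). Letting $\pb$, $r$ and $\nu'$ increase to their upper limits gives $\kappa(\pi)\ge\kappa_\nu$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:curve}]
The preceding proofs supply $\pb$ and $r$ that satisfy (A) and (B), with $\pb/h(r)>a$. By Lemma~\ref{lem:oracle}(a), $N(G_L)^a\le e^{\pb L}$ for large $L$. Lemma~\ref{lem:blind} now applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:shape}]
The family $\mathcal I$ contains the scale family with $\nu=4$, so $\kappa(\mathcal I)\le\kappa^*$. For the remaining assertions, it suffices to show that $\bar F(1)\le C_\theta H(F)^\theta$ on $\mathcal I$ for every $\theta\in(0,1)$. Conditions (A) and (B) then hold for $4/3\le\pb<2$ and $r<r(\pb)$, and we can let $\pb\uparrow2$ as before.

Write $T=\bar F(1)$, and suppose first that $\nu\le5$. The density multiplied by $\lambda^{\nu+1}$ is increasing, so $\bar F(y)\ge y^{-5}T$ for $y\ge1$. For small $T$, Lemma~\ref{lem:basic}(c) at $y=\log(1/T)$ gives $H(F)\ge cT/\log^5(1/T)$. For $T$ bounded away from zero, use $H(F)\ge cT^2$.

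Now let $\nu>5$ and $m_2=\int\lambda^2\,dF$. Then $\int\lambda^4\,dF=m_2^2(\nu-2)/(\nu-4)\le3m_2^2$. If $m_2\le1/6$, the inequality $\min(\lambda^2,1)\ge\lambda^2-\lambda^4$ gives $v(F)\ge m_2/2$, and so $T\le3m_2^2\le CH(F)$. If $m_2>1/6$, then $v(F)\ge1/12$ by monotonicity in the scale, and so $H(F)\ge c$.
\end{proof}

\subsection*{Heavy tails}

\begin{proof}[Proof of Theorem~\ref{thm:exp}]
Lemma~\ref{lem:basic}(d) and (e) give $N(\delta_\mu)\asymp\mu^{-4}$. Fix $0<a'<a<a_\nu$ and put $x=a'/\mu$. For $\epsilon\in(0,1)$ define
\[
\Psi(u)=\begin{cases}\cosh u-1,&0\le u<a,\\ -(1-\epsilon),&u\ge a.\end{cases}
\]
Since $a<a_\nu$, we can fix $\epsilon$ so small that $\int_0^\infty\Psi(u)u^{-\nu-1}\,du\le0$.

Let $\theta$ be uniform on the unit sphere and independent of $Z$. A Gaussian change of measure gives
\[
\E_\mu[\ell_\lambda(X);X\le x]
=\E\big[e^{\lambda\mu\langle\theta,\mathbf e\rangle};\ \|Z+\mu\mathbf e+\lambda\theta\|\le x\big]
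\le\cosh(\lambda\mu)\,\Phi(x+\mu-\lambda),
\]
where $\Phi$ is the standard normal distribution function. With $u=\lambda\mu$, the right side is $\cosh(u)\,\Phi\{\mu-(u-a')/\mu\}$. As $\mu\to0$, this tends to zero uniformly over $u\ge a$. For small $\mu$, therefore,
\[
\E_\mu[\ell_\lambda(X);X\le x]\le1+\Psi(\lambda\mu)\qquad\text{for all }\lambda\ge0 .
\]

For every $s>0$, the density of $\mu sW$ has the form $u^{-\nu-1}\zeta(u)$ with $\zeta$ nondecreasing. The function $\Psi$ changes sign from positive to negative at $a$, so $\Psi(u)\zeta(u)\le\Psi(u)\zeta(a)$ for all $u$. Hence
\[
\E_\mu[B_{F_s}(X);X\le x]\le1+\zeta(a)\int_0^\infty\Psi(u)u^{-\nu-1}\,du\le1 .
\]
By independence, the Bayes factor formed with any hyperprior satisfies $\E_\mu[\BF;\max_iX_i\le x]\le1$. Jensen's inequality now gives
\[
\E_\mu\frac{\BF}{1+\BF}\le\frac12+MP_\mu(X>x).
\]
Adequacy thus requires $M\ge(\gamma-\frac12)/P_\mu(X>x)=\exp\{(a'^2+o(1))/(2\mu^2)\}$. Letting $a'\uparrow a_\nu$ proves the lower bound.

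For the inverse-moment shape with $\nu=4$, Lemma~\ref{lem:basic}(d) gives $H(s)\asymp s^4$ as $s\to0$, and \eqref{eq:bulk} gives $\Delta\ge c\mu^2s^2$. Take $s$ to be a sufficiently small constant multiple of $\mu$, so that $\Delta\ge5H(s)$. Then $\E_0\BF(F_s)^{1/2}$ and $\E_\mu\BF(F_s)^{-1/2}$ are both at most $\{1-H(s)\}^M$, and so $N_\pi(\delta_\mu)\le C\mu^{-4}$. The matching lower bound is Lemma~\ref{lem:basic}(e).
\end{proof}

\end{document}
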